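# LABELINGS WITH SEVERAL SCORES: SHARP STABILITY AND THINNING RATES UNDER ONE-SIDED RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under selective labels, a classifier can be calibrated against every plausible labeling of the unlabeled observations. For a single score, this is justified by a stability property: any point set that matches the score CDF has labelings that match every division of the population into two classes. We ask whether this property survives with $d$ scores, and how few points can then represent the unlabeled population. We answer both questions for the one-sided restrictions of the NPSL procedure. A CDF error of $\varepsilon$ causes a matching error of order $\varepsilon^{\tau}$, where $\tau=1/(d-1)$ for arbitrary score distributions and $\tau=2/d$ for bounded densities. Both exponents are sharp, as is an explicit interpolation between them. Thus, linear stability holds for two scores and fails for three. The best $m$ points have matching error $m^{-(1+\tau)/2}$, up to logarithmic factors. A polynomial-time algorithm attains this rate without knowing $\tau$, and no weighting or other encoding improves the exponent. With five or more scores, points that match the CDF almost optimally can be worse than a random sample.

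## 1 INTRODUCTION

In Neyman–Pearson classification, the type I error is held below a prescribed level and the type II error is made as small as possible (Tong et al., 2018). This is difficult when an earlier decision determines which labels are seen (Lakkaraju et al., 2017). A lender, for example, can estimate the score distribution $G$ of declined applicants, but cannot tell how it divides into repayers and defaulters. We call each such division a *completion* of $G$.

The NPSL procedure (Anonymous, 2027) maximizes the empirical type I error over labelings that satisfy one-sided restrictions on the class-wise score distributions. Its population guarantee rests on Lemma B.6 of that paper. Given $m$ points whose empirical CDF is within $\varepsilon$ of $G$, the proof of the lemma matches every completion by a labeling, with error $O(\varepsilon+1/m)$. The argument is deterministic. In particular, $m$ quantiles represent all completions with error $O(1/m)$.

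That argument uses the quantile coupling, so it requires a scalar score. Many decisions instead place separate cutoffs on several scores, such as a credit score and a debt-to-income ratio. Does matching the joint CDF still match the completions? If it does not, how many points are needed?

The answers depend on the number of scores and on how much $G$ can concentrate. Suppose that cubes of side $r$ have probability $O(r^\beta)$, where $0\le\beta\le d$, and define

$$\tau:=1-\frac{d-2}{\max\{\beta,\,d-1\}}. \tag{1.1}$$

The case $\beta=0$ allows every distribution, and $\beta=d$ corresponds to a bounded density. There are two main contributions, summarized in Table 1.

(i) *Sharp stability.* A CDF error of $\varepsilon$ gives a matching error of $O(\varepsilon^\tau)$, and this order is attained (Theorem 4.1).

(ii) *Optimal thinning.* One can select $m$ points, without labels, whose matching error is $m^{-(1+\tau)/2}$ up to a logarithmic factor (Theorem 3.1). This exponent cannot be improved (Theorem 4.2).

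Table 1: Worst-case matching error. The last column omits logarithmic factors.

| Setting | CDF error $\varepsilon$ | Best $m$ points |
|---|---|---|
| One score (earlier work) | $\varepsilon$ | $m^{-1}$ |
| Two scores, any $G$ | $\varepsilon$ | $m^{-1}$ |
| $d\ge3$, any $G$ | $\varepsilon^{1/(d-1)}$ | $m^{-1/2-1/(2d-2)}$ |
| $d\ge3$, bounded density | $\varepsilon^{2/d}$ | $m^{-1/2-1/d}$ |

### 1.1 Related Work

The closest result is Lemma B.6 of Anonymous (2027). Normalized completions are also studied in robust statistics as *trimmings*, and del Barrio et al. (2020, Proposition 2.1) state their Lipschitz stability in Kolmogorov distance on the line. We are not aware of earlier sharp rates for several scores.

If the labels are known, each class can be thinned separately, with CDF error $m^{-1}$ up to logarithms in every fixed dimension (Nikolov, 2017; Aistleitner et al., 2018). Our lower bound shows that hiding the labels changes this exponent exactly when $d\ge3$.

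Our algorithm is a version of the halving method of Bansal & Jiang (2025). Their bounds beyond bounded variation, like those of Ezeunala et al. (2026), concern a fixed integrand under the uniform distribution. We need a bound that holds for general distributions, simultaneously over an infinite-dimensional family of integrands with kinks. Appendix A gives the sources of the other techniques.

## 2 Model Setup

### 2.1 Selective labels with several scores

Each observation has a score vector $S\in[0,1]^d$ with $d\ge2$, a label $Y\in\{0,1\}$, and an indicator $A$ that the label is seen. Let $F_y$ be the law of $S$ given $(A=1,Y=y)$, and let $G$ be its law given $A=0$. Write $\pi_0=\mathbb P(A=1,Y=0)>0$ and $\pi_u=\mathbb P(A=0)$. We treat $F_0,F_1,\pi_0,\pi_u$ as fixed.

A completion is specified by its class 1 part, which is a measure $H$ with $H\le G$ on all Borel sets. Writing $|H|$ for its mass, set

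$$p=1-|H|,\qquad G_1=H/(1-p),\qquad G_0=(G-H)/p.$$

A threshold vector $t\in[0,1]^d$ predicts class 1 on $Q_t=\{x:x\ge t\}$. Its type I risk is

$$R_0(t;H)=\frac{\pi_0F_0(Q_t)+\pi_u(G-H)(Q_t)}{\pi_0+\pi_up}.$$

If $\widehat G=m^{-1}\sum_i\delta_{U_i}$, a labeling $z\in\{0,1\}^m$ is the completion $m^{-1}\sum_iz_i\delta_{U_i}$ of $\widehat G$.

### 2.2 Notation

Vector inequalities and monotonicity are coordinatewise. For a signed measure $\sigma$, write $\sigma(u)=\sigma\{x:x\le u\}$ and $\|\sigma\|_\infty=\sup_u|\sigma(u)|$. By inclusion–exclusion, $|\sigma(B)|\le2^d\|\sigma\|_\infty$ for every axis-parallel box $B$. A subscript $j$ denotes the $j$th marginal, and $D_+(F,F')=\int_0^1(F(s)-F'(s))_+\,ds$.

We call $G$ *$\beta$-regular* if every axis-parallel cube of side $r\le1$ has probability at most $\Lambda r^\beta$, where $\Lambda\ge1$ is fixed. Unbounded scores can first be passed through the logistic function. For a finite mixture of nondegenerate Gaussians, this gives $\beta=d$ under any selection mechanism. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $d$ and $\Lambda$.

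### 2.3 Matching completions

Fix $0<p_-\le p_+<1$ and $\delta_0,\delta_1\ge0$. Extending the NPSL restrictions, we call a completion *$\eta$-admissible* if, for all $j$ and $u$,

$$\begin{aligned}&p\in[p_--\eta,\,p_++\eta], &&D_+(F_{0,j},G_{0,j})\le\delta_0+\eta,\\ &G_1(u)\le G_0(u)+\eta, &&D_+(G_{1,j},F_{1,j})\le\delta_1+\eta.\end{aligned} \tag{2.1}$$

At fixed mass, each restriction is preserved when the CDF of $H$ decreases. The risk depends on $H$ only through $|H|$ and $H(Q_t)$. We therefore measure the cost of replacing $H$ by $H'$ with

$$\rho_t(H,H'):=\max\Big\{\big||H'|-|H|\big|,\ \ |H'(Q_t)-H(Q_t)|,\ \ \sup_u\,[H'(u)-H(u)]\Big\}.$$

The *matching error* $\Delta(G,G')$ is the larger of

$$\sup_t\ \sup_{H\le G}\ \inf_{H'\le G'}\rho_t(H,H')$$

and the same expression with $G$ and $G'$ exchanged. The first direction protects against underestimating the worst-case risk. The second protects against overestimating it.

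Our lower bounds hold for a weaker requirement, which ignores the threshold and the joint CDF. Define $\underline\Delta$ in the same way, using

$$\underline\rho(H,H'):=\max\Big\{\big||H'|-|H|\big|,\ \ \max_jD_+(H'_j,H_j)\Big\}.$$

Then $\underline\Delta\le\Delta$, and the rates below apply to every notion of error between these two.

## 3 The Thinning Algorithm

The algorithm repeatedly discards half of a large sample, using random signs that nearly balance every Haar function.

On an ordered set of $2^{L-1}$ points, the Haar functions are the constant 1 and the functions equal to $+1$ and $-1$ on the two halves of a dyadic interval and zero elsewhere. On a product grid, let $\Psi$ be the set of their tensor products. Each grid point lies in the support of exactly $L^d$ members of $\Psi$.

**Algorithm 1** Thinning the unlabeled scores

**Require:** Sampling access to $G$; target size $m\ge2$.

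1. Draw $N$ independent points from $G$, where $N/m$ is a power of two and $m^2\le N<2m^2$.
2. Choose a grid $\Gamma=\prod_j\Gamma_j\subset[0,1]^d$ containing these points and $(1,\dots,1)$, with $|\Gamma_j|=2^{L-1}\in(N,2N]$.
3. Given the current points $x_1,\dots,x_n$, form the unit vectors $v_i=2^{-1/2}\big(e_i,\ L^{-d/2}(\psi(x_i))_{\psi\in\Psi}\big)$, where $e_i$ is a standard basis vector of $\mathbb R^n$. Obtain signs $\chi_i$ from the Gram–Schmidt walk (Fact B.2).
4. Flip $|\sum_i\chi_i|/2$ of the majority signs, and keep the $n/2$ points with positive sign.
5. Repeat Steps 3–4 until $m$ points remain. Return their empirical distribution $\widehat G$.

The algorithm uses neither the restrictions nor $\beta$. In an application, $G$ can be the empirical distribution of a large pool of declined applicants.

**Theorem 3.1** (Accuracy and complexity)**.** *For fixed $d$, Algorithm 1 runs in time polynomial in $m$. If $G$ is $\beta$-regular, then*

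$$\mathbb E\,\Delta(G,\widehat G)\le C\,\frac{(\log m)^{(d+7)/2}}{m^{(1+\tau)/2}},\qquad \mathbb E\|G-\widehat G\|_\infty\le C\,\frac{(\log m)^{d+1/2}}{m}.$$

The proof is in Appendix B.3. By duality, matching completions amounts to integrating the positive parts $g_+$ of monotone functions of bounded variation. The kink at $g=0$ can make the variation of $g_+$ arbitrarily large. We show that flattening $g_+$ on $O(K^{d-1})$ boxes of side at most $1/K$ reduces its variation to $O(K^{d-2})$. Regularity bounds the probability of those boxes, and balancing the two costs gives Equation (1.1).

## 4 Theoretical Results

We first determine what CDF accuracy alone guarantees. In the lower bounds, $\Lambda$ is at least a constant depending only on $d$.

**Theorem 4.1** (Sharp stability)**.** *Let $0<\varepsilon\le1$.*

*(i) If $G$ is $\beta$-regular and $G'$ is any distribution with $\|G-G'\|_\infty\le\varepsilon$, then $\Delta(G,G')\le C\varepsilon^\tau$.*

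*(ii) There are $\beta$-regular $G,G'$ with $\|G-G'\|_\infty\le\varepsilon$ and $\underline\Delta(G,G')\ge c\varepsilon^\tau$.*

The next theorem shows that the exponent in Theorem 3.1 is optimal.

**Theorem 4.2** (Optimality)**.** *Let $m\ge1$.*

*(i) There is a $\beta$-regular $G$ such that $\underline\Delta(G,G')\ge cm^{-(1+\tau)/2}$ for every distribution $G'$ supported on at most $m$ points of $[0,1]^d$. When $\beta=d$, the uniform distribution has this property.*

*(ii) There are $2^m$ distributions, all $\beta$-regular, whose pairwise $\underline\Delta$-distances are at least $cm^{-(1+\tau)/2}$.*

Since $\underline\Delta$ satisfies the triangle inequality, Part (ii) also covers summaries that are not point sets. Any encoding that determines $G$ to matching error $\varepsilon$ needs $\Omega(\varepsilon^{-2/(1+\tau)})$ bits.

We next relate matching error to calibration. Let $U_0^\eta(t)$ be the supremum of the type I risk over $\eta$-admissible completions of $G$. Let $\widehat U_0^\eta(t)$ be its counterpart over $\eta$-admissible labelings of $\widehat G$. An empty supremum is $-\infty$.

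**Proposition 4.3** (Risk curves)**.** *Let $\widehat G$ be the empirical distribution of any $m\ge2$ points, and set $\varepsilon=\Delta(G,\widehat G)+(\log m)^d/m$. There is a constant $C_1$, depending only on $d,p_\pm,\pi_0$, such that if $\varepsilon\le C_1^{-2}$, then for every $t$,*

$$U_0^0(t)-C_1\varepsilon\ \le\ \widehat U_0^{C_1\varepsilon}(t)\ \le\ U_0^{2C_1\varepsilon}(t)+C_1\varepsilon.$$

Thus, any threshold with $\widehat U_0^{C_1\varepsilon}(t)\le\alpha-C_1\varepsilon$ has type I risk at most $\alpha$ under every $0$-admissible completion. An independent sample gives $\varepsilon=O_{\mathbb P}(m^{-1/2})$ (Lemma B.2), and Algorithm 1 improves on this in every dimension. Thinning that targets only the CDF may do the opposite.

**Proposition 4.4** (Failure of CDF matching)**.** *Let $d\ge3$, let $G$ be uniform, and let $m$ be large. There are $m$ points with $\|G-\widehat G\|_\infty\le C(\log m)^{d+1/2}/m$, and a choice of $F_0,F_1,p_\pm,\delta_0,\delta_1$, such that $G$ has a $0$-admissible completion but $\widehat G$ has no $cm^{-2/d}$-admissible labeling. The bounds $p_\pm$ tend to $1/d!$.*

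For $d\ge5$, these points require polynomially more slack than an independent sample of the same size.

## 5 Conclusion

Under one-sided restrictions, a single exponent governs both the stability of completions and the number of points needed to represent them. The scalar rates persist for two scores, apart from logarithms. From three scores onward there is a polynomial loss, which regularity reduces only when $\beta>d-1$. One-sidedness is essential here: for two-sided matching, linear stability already fails with two scores (Remark B.6).

Several questions remain. Theorems 3.1 and 4.2 differ by a logarithmic factor. Theorem 4.2 concerns both directions of matching together, so a summary that is only required to be conservative might be smaller. We also have not addressed exact computation of $\widehat U_0^\eta$ for several scores, or studied the constants experimentally.

## A Extended Related Work

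**Duality.** Lemma B.1 is a support-function argument of a standard kind. Such arguments appear in partial identification (Beresteanu et al., 2011) and in the Hahn–Banach proof of the dense model theorem (Gowers, 2010).

**Kinks and monotonicity.** The variation $V$ below is the signed-measure form of Hardy–Krause variation (Aistleitner & Dick, 2015). Owen (2005) shows that oblique kinks can have infinite variation. Griewank et al. (2018) use monotonicity to smooth a given kink by integrating out one variable. Counting cells along diagonals is standard for monotone functions (see Papageorgiou, 1993, for their integration).

**Signs.** Haar functions were used for thinning by Dwivedi et al. (2019). Lemma B.5 optimizes one block of signs and averages over the others, as in the mixed-norm inequality of Littlewood (1930).

## B Proofs

We use two results from discrepancy theory.

**Fact B.1** (Nikolov, 2017, with Lovász et al., 1986)**.** *For points $x_1,\dots,x_n\in\mathbb R^d$ with $n\ge2$, and weights $\omega\in[0,1]^n$, there is $z\in\{0,1\}^n$ such that $|\sum_{i:x_i\in B}(z_i-\omega_i)|\le C(\log n)^d$ for every axis-parallel box $B$.*

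We say that $Z$ has *variance proxy* $s^2$ if $\mathbb Ee^{\lambda Z}\le e^{\lambda^2s^2/2}$ for all real $\lambda$. The expected maximum absolute value of $k$ such variables is at most $s\sqrt{2\log(2k)}$.

**Fact B.2** (Bansal et al., 2018)**.** *Given vectors $v_i$ of Euclidean norm at most one, the Gram–Schmidt walk produces random signs $\chi_i$ in polynomial time such that $\langle\theta,\sum_i\chi_iv_i\rangle$ has variance proxy $40\|\theta\|_2^2$ for every $\theta$.*

### B.1 Duality

Write $\iota_u(x)=\mathbb 1\{x\le u\}$. A *step function* is a finite sum $g=\sum_ua_u\iota_u$ with $u\in[0,1]^d$. Its coefficients are unique, and its *variation* is $V(g)=\sum_u|a_u|$. Since $\iota_u\iota_v=\iota_{u\wedge v}$, variation is submultiplicative. Let $\mathcal F$ be the class of nondecreasing step functions with $V(g)\le1$, and define

$$\|\sigma\|_{\mathcal F}:=\sup_{t}\ \sup_{g\in\mathcal F}\Big|\int_{Q_t}g_+\,d\sigma\Big|.$$

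**Lemma B.1.** *(i) $\Delta(G,G')\le3\|G-G'\|_{\mathcal F}$.*

*(ii) Let $h(x)=\sum_jh_j(x_j)$, where each $h_j$ is nondecreasing and $\lambda$-Lipschitz and $|h(\mathbf 1)|\le\lambda$. Let $H$ be the restriction of $G$ to $\{h>0\}$. Then every $H'\le G'$ satisfies*

$$\int h_+\,d(G-G')\le(d+1)\lambda\,\underline\rho(H,H').$$

*Consequently, $|\int h_+\,d(G-G')|\le(d+1)\lambda\,\underline\Delta(G,G')$.*

*Proof.* For Part (i), fix $t$, $H\le G$, and a finite set $T\subset[0,1]^d$. Consider the functions

$$h=c_0+c_1\mathbb 1_{Q_t}-\sum_{u\in T}a_u\iota_u,\qquad a_u\ge0,\qquad |c_0|+|c_1|+\sum_ua_u\le1.$$

The maximum of $\int h\,d(H-H')$ over these functions is $\rho_t(H,H')$ with $u$ restricted to $T$. Write $H'=\omega G'$ with $0\le\omega\le1$. These densities form a convex, weak-* compact subset of $L^\infty(G')$. The minimax theorem gives

$$\min_\omega\max_h\int h\,d(H-\omega G')=\max_h\Big(\int h\,dH-\int h_+\,dG'\Big)\le\max_h\int h_+\,d(G-G').$$

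With $g=c_0-\sum_ua_u\iota_u$, both $g$ and $g+c_1$ belong to $\mathcal F$, and

$$h_+=g_+-\mathbb 1_{Q_t}g_++\mathbb 1_{Q_t}(g+c_1)_+.$$

The minimax value is therefore at most $3\|G-G'\|_{\mathcal F}$. By compactness, a single $\omega$ meets this bound for every finite $T$. Exchanging $G$ and $G'$ completes Part (i).

For Part (ii), we have $\int h\,dH=\int h_+\,dG$ and $\int h\,dH'\le\int h_+\,dG'$. Integration by parts gives

$$\int h\,d(H-H')=h(\mathbf 1)(|H|-|H'|)+\sum_j\int_0^1\big(H'_j(s)-H_j(s)\big)\,dh_j(s).$$

Each of the $d+1$ terms is at most $\lambda\underline\rho(H,H')$. □

**Lemma B.2.** *If $P_N$ is the empirical distribution of $N$ independent draws from any $G$, then $\mathbb E\|P_N-G\|_{\mathcal F}$ and $\mathbb E\|P_N-G\|_\infty$ are at most $CN^{-1/2}$.*

*Proof.* Since $g\le1$, we have $\mathbb 1_{Q_t}g_+=(g+\mathbb 1_{Q_t}-1)_+$. The inner function is a combination of box indicators with total absolute weight at most 3. Symmetrization and the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) bound both expectations by a constant times the Rademacher complexity of boxes. This is $O(N^{-1/2})$, because boxes have VC dimension $2d$. □

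### B.2 Proof of Theorem 4.1(i)

The following decomposition is the main step in both upper bounds.

**Lemma B.3.** *Let $g,g'\in\mathcal F$ and let $K\ge1$ be an integer. Then $g_+-g'_+=f_1+f_2$, where $f_1$ is a step function,*

$$\|f_1\|_\infty\le\|g-g'\|_\infty,\qquad V(f_1)\le CK^{d-2},\qquad\|f_2\|_\infty\le\min\{2\|g-g'\|_\infty,\ 2d/K\},$$

*and $f_2$ vanishes outside $CK^{d-1}$ boxes with sides at most $1/K$.*

*Proof.* We construct a grid adapted to $g$ and $g'$, bound the variation of $g$ after cutting it off along this grid, and then correct the cells that contain a kink.

**Step 1: the grid.** Write $g=\sum_ua_u\iota_u$, and let $\alpha_j$ be the $j$th marginal of $\sum_u|a_u|\delta_u$. Define $\alpha'_j$ from $g'$ in the same way. Let $T_j$ consist of $0,1/K,\dots,1$ and the points where the CDF of $\alpha_j$ or $\alpha'_j$ first reaches each positive multiple of $1/K$. Then $|T_j|\le4K$. Each open interval between consecutive points has length, $\alpha_j$-mass, and $\alpha'_j$-mass at most $1/K$.

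Let $T=\prod_jT_j$, and let $\lceil x\rceil$ be the smallest point of $T$ with $\lceil x\rceil\ge x$. The *cell* of $v\in T$ is the box $B_v=\{x:\lceil x\rceil=v\}$, and $V(\mathbb 1_{B_v})\le2^d$. On $B_v$, the difference $g-g(v)$ equals the sum of $a_u\iota_u$ over those $u$ for which some $u_j$ lies in the open interval preceding $v_j$. These coefficients have total weight at most $d/K$. Hence

$$|g-g(v)|\le d/K\ \text{ on }B_v,\qquad V\big((g-g(v))\mathbb 1_{B_v}\big)\le2^dd/K. \tag{B.1}$$

For $J\subset\{1,\dots,d\}$, let $v^J$ advance the coordinates in $J$ to their next grid values, and let $v^+$ advance all coordinates. A *diagonal* is a maximal sequence $v,v^+,v^{++},\dots$. Its last point is its only point with a coordinate equal to 1. Thus, a product of $k$ of the sets $T_j$ has at most $k(4K)^{k-1}$ diagonals.

**Step 2: the cutoff.** Define $\zeta(x)=\mathbb 1\{g(\lceil x\rceil)>0\}=\sum_{v\in T}b_v\iota_v(x)$. Inclusion–exclusion gives

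$$b_v=\sum_J(-1)^{|J|}\zeta(v^J),$$

where terms that leave the grid are zero. By monotonicity, $b_v\ne0$ implies that

$$\text{some }v_j=1,\qquad\text{or}\qquad\zeta(v)=0\text{ and }\zeta(v^+)=1. \tag{B.2}$$

Each alternative occurs at most once on a diagonal.

A *slice* of $\zeta$ is obtained by fixing at least one coordinate. The same argument applies to a slice with $k\ge1$ free coordinates, and bounds its variation by $2^{k+1}k(4K)^{k-1}$. A slice with no free coordinates is 0 or 1. Since $k\le d-1$, every slice has variation at most $W:=CK^{d-2}$.

The coefficients $b_v$ with $v_j=s$ are those of a difference of two consecutive slices, or of one slice if $s=1$. Therefore

$$\sum_{v:\,v_j=s}|b_v|\le2W,\qquad\sum_v|b_v|\le8KW. \tag{B.3}$$

**Step 3: the product.** We claim that $V(g\zeta)\le CW$. Expand $g\zeta=\sum_{u,v}a_ub_v\iota_{u\wedge v}$, and group the terms by $J=\{j:u_j<v_j\}$.

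Fix $u$ and $J\neq\varnothing$. The resulting indicators have corners $(u_J,v_{J^c})$ with $v_{J^c}\le u_{J^c}$. Their coefficients are $a_u\sum_{v_J>u_J}b_v$, with strict inequality in each coordinate. These inner sums vanish if $u_j=1$ for some $j\in J$. Otherwise, they are coefficients of the slice of $\zeta$ at the first grid values exceeding $u_J$. All terms with $J\ne\varnothing$ thus contribute variation at most $2^dW\sum_u|a_u|\le2^dW$.

The terms with $J=\varnothing$ sum to $\sum_vb_vg(v)\iota_v$. When $b_v\neq0$, we have

$$|g(v)|\le\frac dK+\sum_j\alpha_j(\{v_j\}). \tag{B.4}$$

Indeed, in the first case of Equation (B.2), only corners with $u_j=1$ contribute to $g(v)$. In the second case, $g(v)\le0<g(v^+)$, so

$$|g(v)|\le g(v^+)-g(v)\le\sum_j\alpha_j\big([v_j,v_j^+)\big).$$

Equations (B.3) and (B.4) give $\sum_v|b_vg(v)|\le10dW$, which proves the claim. The same bound holds for $g'$ and its cutoff $\zeta'$.

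**Step 4: the correction.** Call a cell *bad* if $\mathbb 1\{g>0\}$ or $\mathbb 1\{g'>0\}$ is nonconstant on it. If $B_v$ is bad because of $g$, then $g(v)>0$, so $g>0$ throughout every later cell on its diagonal. Hence there are at most $2d(4K)^{d-1}$ bad cells.

Set $f_1=g_+(v)-g'_+(v)$ on each bad cell $B_v$, and $f_1=g_+-g'_+$ elsewhere. The remainder $f_2$ vanishes off the bad cells, and the sup-norm bounds follow from this definition and Equation (B.1). Finally,

$$f_1=g\zeta-g'\zeta'-\sum_{B_v\text{ bad}}\mathbb 1_{B_v}\Big[\zeta(v)\big(g-g(v)\big)-\zeta'(v)\big(g'-g'(v)\big)\Big].$$

Step 3 and Equation (B.1) give $V(f_1)\le CW+CK^{d-1}/K\le CK^{d-2}$. □

**Lemma B.4.** *Let $G$ be $\beta$-regular and let $0<\varepsilon\le1$. With $K=\lceil\varepsilon^{-1/\max\{\beta,d-1\}}\rceil$, the decomposition in Lemma B.3 satisfies, for every distribution $\mu$,*

$$V(f_1)\le C\varepsilon^{\tau-1},\qquad\int|f_2|\,d\mu\le C\varepsilon^{\tau-1}\big(\varepsilon+\|\mu-G\|_\infty\big).$$

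*Proof.* Equation (1.1) gives $K^{d-2}\le C\varepsilon^{\tau-1}$, which proves the first bound. If $\beta\le d-1$, then $|f_2|\le2d/K\le2d\varepsilon^\tau$. Otherwise, each bad cell has $\mu$-mass at most $\Lambda K^{-\beta}+2^d\|\mu-G\|_\infty$, and $K^{-\beta}\le\varepsilon$. Multiplying by the number of bad cells and by $2d/K$ proves the second bound. □

To prove Theorem 4.1(i), apply Lemma B.4 with $g'=0$. For every $t$,

$$\Big|\int_{Q_t}g_+\,d(G-G')\Big|\le2^d\varepsilon V(f_1)+\int|f_2|\,dG+\int|f_2|\,dG'\le C\varepsilon^\tau.$$

Lemma B.1(i) completes the proof. □

### B.3 Proof of Theorem 3.1

The running time follows from Fact B.2, since $N$ and $|\Psi|$ are polynomial in $m$. Note that $L\asymp\log m$. Set $\varepsilon=L^{2d}/m$. We may assume $\varepsilon\le1$, since otherwise $m$ is bounded and the claims hold by enlarging $C$.

Let $P_n$ be the empirical distribution when $n$ points remain. Using the signs before flipping, write $Z(f)=\sum_{i\le n}\chi_if(x_i)$. For $|f|\le1$,

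$$\Big|\int f\,d(P_{n/2}-P_n)\Big|\le\frac{|Z(f)|+|Z(1)|}{n}. \tag{B.5}$$

All variance proxies below are conditional on the initial sample and the earlier rounds.

**Step 1: one test function.** On $\Gamma$, expand $f=\sum_\psi\hat f_\psi\psi$, where $\hat f_\psi$ is the average of $f\psi$ over the support of $\psi$. Thus $|\hat f_\psi|\le\|f\|_\infty$. An interval indicator has at most two nonzero coefficients per level, so a box indicator has at most $(2L)^d$ in total. For $f=\mathbb 1_{Q_t}f_1$ with $f_1$ a step function, it follows that

$$\sum_\psi\hat f_\psi^2\le(2L)^d\|f_1\|_\infty V(f_1).$$

Apply Fact B.2 with $\theta=\sqrt2\big(((\mathbb 1_{Q_t}f_2)(x_i))_i,\ L^{d/2}\hat f\big)$. This shows that $Z(\mathbb 1_{Q_t}(f_1+f_2))$ has variance proxy

$$C\Big(L^{2d}\|f_1\|_\infty V(f_1)+n\|f_2\|_\infty\int|f_2|\,dP_n\Big). \tag{B.6}$$

Taking $t=0$, $f_1=\iota_u$, and $f_2=0$ gives $\mathbb E\max_{u\in\Gamma}|Z(\iota_u)|\le CL^{d+1/2}$. Summing Equation (B.5) over the rounds and using Lemma B.2 with $N\ge m^2$, we obtain at every round

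$$\mathbb E\|P_n-G\|_\infty\le CL^{d+1/2}/m\le C\varepsilon. \tag{B.7}$$

This proves the CDF bound in the theorem.

Define $s_n^2=n\varepsilon^{\tau-1}(\varepsilon+\|P_n-G\|_\infty)$. Then $s_n\ge1$, and Equation (B.7) gives $\mathbb Es_n\le C\sqrt{n\varepsilon^\tau}$. Since $L^{2d}\le n\varepsilon$, Lemmas B.3–B.4 and Equation (B.6) show that, for $g,g'\in\mathcal F$,

$$Z\big(\mathbb 1_{Q_t}(g_+-g'_+)\big)\ \text{ has variance proxy }\ Cs_n^2\|g-g'\|_\infty. \tag{B.8}$$

**Step 2: covering the class.** Replace $g(x)$ by the value of $g$ at the smallest point of $\Gamma$ that is at least $x$. This preserves monotonicity and the values on $\Gamma$. It rounds each corner down to $\Gamma$ or deletes it, so it does not increase $V$. We may therefore work with the subclass $\mathcal F_\Gamma$ of functions with corners in $\Gamma$.

Fix $l\ge1$ and let $q=\lceil C'2^lL^d\rceil$, with $C'$ large. Given $g=\sum_ua_u\iota_u\in\mathcal F_\Gamma$, apply Fact B.1 to the fractional parts of $q|a_u|$, separately for the positive and negative coefficients. Since $\{u:u\ge x\}$ is a box, we obtain integers $k_u$ with

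$$\sum_u|k_u|\le2q,\qquad\Big\|g-q^{-1}\sum_uk_u\iota_u\Big\|_\infty\le2^{-l-1}.$$

There are at most $(2|\Gamma|+1)^{2q}$ such integer vectors. Choose one corresponding member of $\mathcal F_\Gamma$ for each vector that occurs. This gives a $2^{-l}$-net $\mathcal N_l\subset\mathcal F_\Gamma$ in the sup norm, with $\log|\mathcal N_l|\le C2^lL^{d+1}$. Set $\mathcal N_0=\{0\}$.

**Step 3: chaining.** Choose $g_l\in\mathcal N_l$ within $2^{-l}$ of $g$, and telescope over $l=1,\dots,L-1$. By Equation (B.8), the increment $Z(\mathbb 1_{Q_t}((g_l)_+-(g_{l-1})_+))$ has variance proxy $Cs_n^22^{-l}$. The sets $Q_t$ have at most $|\Gamma|$ traces on $\Gamma$, so there are at most $\exp(C2^lL^{d+1})$ such increments.

Each level thus contributes at most $Cs_nL^{(d+1)/2}$ to the conditional expectation of the supremum. The remainder after the last level is at most $n2^{-(L-1)}\le1$. Since $1\in\mathcal F$, Equation (B.5) gives

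$$\mathbb E\|P_{n/2}-P_n\|_{\mathcal F}\le CL^{(d+3)/2}\sqrt{\varepsilon^\tau/n}.$$

Summing over $n=2m,4m,\dots,N$ and applying Lemma B.2 yields

$$\mathbb E\|\widehat G-G\|_{\mathcal F}\le C/m+CL^{(d+3)/2+d\tau}m^{-(1+\tau)/2}.$$

Because $d\tau\le2$, the theorem follows from Lemma B.1(i). □

### B.4 Proofs of Theorems 4.1(ii) and 4.2

A $(d-1)$-regular distribution is $\beta$-regular for every smaller $\beta$. We may thus assume $\beta\ge d-1$.

**The distribution.** Partition $[0,1]^d$ into cubes of side $1/n$, indexed by $\mathbf i\in\{0,\dots,n-1\}^d$, with local coordinates $y=nx-\mathbf i$. *Layer* $k$ consists of the cubes with $\sum_ji_j=k$. For $k\le n-1$, it contains $\binom{k+d-1}{d-1}$ cubes.

If $\beta=d$, select all layers. Otherwise, let $\ell=\lceil n^{d-\beta}\rceil$, and select the layers $k=n-1,\,n-1-\ell,\dots$ with $k+1\ge n/2$. In both cases there are $w\asymp n^{\beta-d+1}$ selected layers, containing $M\asymp n^\beta$ cubes. Let $G$ be uniform on their union.

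We check regularity for $\beta<d$. A cube of side $r\le1/n$ has mass at most $(rn)^d/M\le Cr^\beta$. A cube of side $r\ge1/n$ meets at most $C(1+rn/\ell)$ selected layers, and at most $C(rn)^{d-1}$ cubes in each. Its mass is therefore at most

$$Cr^{d-1}\big(n^{-(\beta-d+1)}+r\big)\le Cr^\beta.$$

These constants depend only on $d$. Thus, for $\Lambda$ large enough, every distribution bounded by $2G$ is $\beta$-regular.

**The test functions.** Let $b(s)=(1-|4s-3|)_+$ and $\kappa=8^{-d}$. For a layer $k$ and an array $\xi=(\xi_{j,i})\in\{0,1\}^{d\times n}$, define on cube $\mathbf i$

$$h_\xi(x)=4\sum_jx_j+\frac1n\Big(\sum_j\xi_{j,i_j}b(y_j)-4(k+d)+\kappa\Big).$$

The function $b$ is 4-Lipschitz and vanishes at 0 and 1. Hence $h_\xi$ satisfies the assumptions of Lemma B.1(ii) with $\lambda=4d+1$. On a cube of layer $k$, writing $e_j=\xi_{j,i_j}$,

$$nh_\xi=\kappa-\sum_j\big[4-4y_j-e_jb(y_j)\big]. \tag{B.9}$$

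Each bracket is nonnegative, and it is at least 2 when $y_j\le1/2$. It vanishes when $e_j=1$ and $y_j\ge3/4$.

Let $\varphi(e)$ be the integral over $y\in[0,1]^d$ of the positive part of Equation (B.9). Then $\varphi(\mathbf 1)\ge4^{-d}\kappa$. If some $e_j=0$, positivity requires $y_j>1-\kappa/4$, so $\varphi(e)\le\kappa^2/4$. Consequently,

$$\gamma:=\sum_{e\in\{0,1\}^d}(-1)^{d-\sum_je_j}\varphi(e)\ \ge\ \tfrac34\,4^{-d}\kappa>0. \tag{B.10}$$

*Proof of Theorem 4.1(ii).* Take the smallest $n$ with $M\ge1/\varepsilon$, so that $M\asymp1/\varepsilon$. Let $s(x)=\prod_j\operatorname{sign}(y_j-1/2)$ on layer $n-1$, and let $s=0$ elsewhere. Set $G'=(1-s)G$, which is a distribution bounded by $2G$.

The contribution of a cube to $(G-G')(u)$ is a product of one-dimensional integrals. It vanishes unless $u$ is interior to that cube. Hence $\|G-G'\|_\infty\le1/M\le\varepsilon$.

Take $h=h_\xi$ with $k=n-1$ and $\xi\equiv1$. On this layer, $h>0$ forces every $y_j>1/2$, so $s=1$. The layer has at least $cn^{d-1}$ cubes, which gives

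$$\int h_+\,d(G-G')\ge cn^{d-1}\frac{\varphi(\mathbf 1)}{nM}\ge c\,\frac{n^{d-2}}{M}\ge c\varepsilon^\tau. \tag{B.11}$$

Lemma B.1(ii) completes the proof. □

**Lemma B.5.** *Let $\mu,\nu$ be distributions. Suppose that on each of at least $M/16$ selected cubes, $\mu-\nu$ equals $G$ times a constant of absolute value at least one. Then $\underline\Delta(\mu,\nu)\ge cM^{-(1+\tau)/2}$.*

*Proof.* Some layer $k$ contains a set $E$ of at least $M/(16w)\ge cn^{d-1}$ such cubes. For this $k$, let $X(\xi)=\int(h_\xi)_+\,d(\mu-\nu)$.

The contribution of any cube $\mathbf i$, whether selected or not, depends only on $\xi_{1,i_1},\dots,\xi_{d,i_d}$. We may therefore write

$$X=D+\sum_{i=0}^{n-1}\xi_{1,i}D_i,$$

where $D$ and the $D_i$ are multilinear polynomials of degree at most $d-1$ in the variables $\xi_{j,\cdot}$ with $j\ge2$. Only cube $\mathbf i$ contributes to the monomial $\prod_j\xi_{j,i_j}$. For $\mathbf i\in E$, Equation (B.10) shows that its coefficient has absolute value at least $\gamma/(nM)$.

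For any values of the other variables, the range of $X$ over $\xi_{1,\cdot}$ has length $\sum_i|D_i|$. Taking the other variables to be independent fair bits gives $2\max_\xi|X|\ge\sum_i\mathbb E|D_i|$.

Let $E_i=\{\mathbf i\in E:i_1=i\}$. Passing from bits to $\pm1$ variables multiplies the coefficients of degree $d-1$ by $2^{1-d}$. Parseval's identity then gives

$$\|D_i\|_2\ge2^{1-d}\frac{\gamma}{nM}\sqrt{|E_i|}.$$

Bonami's inequality states that $\|D_i\|_4\le3^{(d-1)/2}\|D_i\|_2$ (O'Donnell, 2014, Chapter 9). With Hölder's inequality, it implies $\mathbb E|D_i|\ge3^{1-d}\|D_i\|_2$.

Within one layer, the first $d-1$ indices determine the last, so $|E_i|\le n^{d-2}$. Thus

$$\max_\xi|X|\ge\frac c{nM}\cdot\frac{|E|}{n^{(d-2)/2}}\ge c\,\frac{n^{(d-2)/2}}M\ge cM^{-(1+\tau)/2}.$$

The claim follows from Lemma B.1(ii). □

*Proof of Theorem 4.2.* Take the smallest $n$ with $M\ge16m$, so that $M\asymp m$. A distribution on $m$ points gives zero mass to at least $15M/16$ selected cubes. Lemma B.5 proves Part (i).

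For Part (ii), arrange the selected cubes into $q=\lfloor M/2\rfloor\ge8m$ pairs, leaving at most one over. Given a word in $\{0,1\}^q$, double $G$ on the indicated cube of each pair and set it to zero on the other. The Varshamov–Gilbert bound gives at least $2^{q/8}\ge2^m$ words at pairwise Hamming distance at least $q/8$ (Tsybakov, 2009, Lemma 2.9). Any two of the resulting distributions differ by $\pm2G$ on at least $q/4\ge M/16$ cubes, so Lemma B.5 applies again. □

*Remark B.6* (Two-sided matching). If $D_+$ is replaced by the $L^1$ distance between CDFs, the proof of Lemma B.1(ii) no longer needs monotonicity. Let $G$ be uniform, apply the sign pattern $s$ on every cube, and take $h=n^{-1}(\sum_jb(y_j)-d+1)$. Then $\|G-G'\|_\infty\le n^{-d}$, while $\int h_+\,d(G-G')\ge c/n$. Thus, two-sided matching admits no bound of smaller order than $\varepsilon^{1/d}$, even for bounded densities.

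### B.5 Proofs of Propositions 4.3 and 4.4

*Proof of Proposition 4.3.* Let $(\mu,\nu)$ be either $(G,\widehat G)$ or $(\widehat G,G)$. Matching the completion $H=\mu$ shows that $\nu(u)\le\mu(u)+2\Delta(G,\widehat G)$. Hence $\|G-\widehat G\|_\infty\le2\varepsilon$.

Fix $t$ and an $\eta$-admissible $H\le\mu$. There is $H'\le\nu$ with $\rho_t(H,H')\le e:=C\varepsilon$, where $C\ge1$. When $\nu=\widehat G$, Fact B.1 allows us to take $H'$ to be a labeling.

Put $p_*=\frac12\min\{p_-,1-p_+\}$. If $\eta+e\le p_*$, both completions have class proportions at least $p_*$. Using primes for the new completion, we obtain

$$G'_1(u)\le G_1(u)+2e/p_*,\qquad G'_0(u)\ge G_0(u)-4e/p_*.$$

Thus $H'$ is $(\eta+6e/p_*)$-admissible. The numerator of the risk changes by at most $(2^{d+1}+1)e$. Its denominator is at least $\pi_0$ and changes by at most $e$. The risk therefore changes by at most $Ce/\pi_0$.

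For $C_1$ large enough, the two inequalities follow by taking $(\mu,\eta)=(G,0)$ and $(\mu,\eta)=(\widehat G,C_1\varepsilon)$. The assumption $\varepsilon\le C_1^{-2}$ ensures $\eta+e\le p_*$ in both cases. □

*Proof of Proposition 4.4.* Take $G'$ and $h$ from Equation (B.11), with $\beta=d$ and $\varepsilon=1/m$. Apply Algorithm 1 to $G'$. By Markov's inequality, some output $\widehat G$ satisfies both bounds of Theorem 3.1 for $G'$, with their constants tripled. Since $\|G-G'\|_\infty\le1/m$, the stated CDF bound follows.

Because $d\ge3$, we also have $\Delta(G',\widehat G)=o(m^{-2/d})$. Lemma B.1(ii) and Equation (B.11) then give, for large $m$,

$$\int h_+\,d(G-\widehat G)\ge cm^{-2/d}.$$

Let $H$ be the restriction of $G$ to $\{h>0\}$. As $m$ grows, $h$ converges uniformly to $4(\sum_jx_j-1)$, so $p\to1/d!$. Set $F_y=G_y$, $p_\pm=p$, and $\delta_0=\delta_1=0$. Under a product measure, an increasing event and a decreasing event are nonpositively correlated (Harris, 1960). Hence $G_1(u)\le G(u)\le G_0(u)$, and $H$ is $0$-admissible.

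Any $\eta$-admissible labeling $H'$ of $\widehat G$ satisfies $|p'-p|\le\eta$ and $D_+(G'_{1,j},G_{1,j})\le\eta$ for every $j$. Therefore $\underline\rho(H,H')\le2\eta$. Lemma B.1(ii) now forces $\eta\ge cm^{-2/d}$, and decreasing $c$ completes the proof. □
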